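# The Price of Unknown Conditioning Sets in Pairwise Conditional Independence Tests between Gaussian Random Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise tests of conditional independence between two random vectors have larger effect sizes if one also conditions on components that an oracle declares independent. We ask how much of this gain any test can secure without the oracle. We work with jointly normal vectors, worst-case power, $\log d_X=O(\log d_Y)$, and a sample size much larger than $d_Y+d_Z$. Suppose that the relevant component of $\mathbf X$ depends on at most $k$ components of $\mathbf Y$. For a fixed gain and a fixed bound on the within-group condition number, the oracle's sample size can be matched to first order if and only if $k=o(\log d_Y)$. If $k\gg\log d_Y$, none of the gain can be secured, and standard Bonferroni testing attains the minimax threshold, constant included. We also find the exact threshold for $k=o(\log d_Y)$ and any condition number, and for unrestricted dependence. In the latter case, with $d_X=d_Y=d$, losing the oracle multiplies the sample size by $(\frac12+o(1))\sqrt{d/\log d}$.

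## 1 INTRODUCTION

Consider three random vectors $\mathbf X,\mathbf Y,\mathbf Z$ of dimensions $d_X,d_Y,d_Z$, and the hypothesis
$$\mathcal H_0:\ \mathbf X\perp\!\!\!\perp\mathbf Y\mid\mathbf Z .$$
The standard pairwise approach tests every statement $X_i\perp\!\!\!\perp Y_j\mid\mathbf Z$ and applies a Bonferroni correction. Hochsprung et al. [2023] observed that the effect size of such a test can only grow when one also conditions on the components of $\mathbf Y$ that are independent of $X_i$ given $\mathbf Z$. They propose an algorithm that receives these components from an oracle, and another that learns them on part of the sample. Their power analysis takes correct conditioning sets as given. This leaves open how close a better learning step, or an entirely different test, could come to the oracle.

In this work, we answer this question with exact constants in three regimes. Let $\rho$ be the oracle's effect size, and let the standard effect size be at least $\rho/\sqrt G$. Let $k$ bound the number of components of $\mathbf Y$ on which the relevant $X_i$ depends, and let $\kappa$ bound the condition number of $\operatorname{Cov}(\mathbf Y\mid\mathbf Z)$. Take normal data with $d_X=d_Y=d\to\infty$ and sample size $n\gg d+d_Z$. The oracle approach then succeeds once $n\rho^2$ exceeds $4\log d$, and the standard approach once it exceeds $4G\log d$. The best test without an oracle has the following worst-case thresholds.

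| Regime | Threshold for $n\rho^2$ |
|---|---|
| $k=o(\log d)$, $\kappa$ fixed | $4\log d$ |
| $k=o(\log d)$, $\kappa=d^\gamma$, $0<\gamma\le1$ | $\min\{4G,\ 4+2\gamma(k-1)\}\log d$ |
| $k\gg\log d$, $\kappa$ and $G\le(\kappa+1)^2/(4\kappa)$ fixed | $4G\log d$ |
| no restriction on $k,\kappa,G$ | $2\sqrt{d\log d}$ |

The lower bounds hold even if both within-group covariance matrices are known. The matching tests use neither these matrices nor a sample split.

**Related work.** Ramdas et al. [2016] prove minimax lower bounds for independence of two normal vectors. Their instances have identity within-group covariances, for which conditioning brings no gain. Hall and Jin [2010], Cai et al. [2014] and Kotekal and Gao [2021] show that correlation can help sparse detection under decay, sparsity or equicorrelation assumptions. Wang et al. [2024] give rates for Euclidean separation under a Frobenius bound on the covariance. These works do not measure separation by an effect size whose conditioning set depends on the unknown alternative.

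Maxima over conditioning sets appear in post-selection inference [Berk et al., 2013]. Bachoc et al. [2018] bound such maxima under a restricted isometry condition. For a fixed isometry constant, their bound has order $\sqrt{k\log(ed/k)}$. Under a bound on the full condition number, our Lemma 3 gives order $\sqrt{\log d+k\log(2\kappa)}$. Our covariance matrices extend the design of Berk et al. [2013, Example 6.2]. That design was used to make a null statistic large, whereas we need alternatives that no test detects. We use the usual mixture method [Ingster and Suslina, 2003] with a fractional moment argument familiar from random energy models.

## 2 PRELIMINARIES

### 2.1 SETTING

We abbreviate $p=d_X$, $q=d_Y$ and $L=\log(pq)$. All parameters may vary with $q$ unless we call them fixed. The following assumption is in force throughout.

**Assumption 1.** We observe $n$ independent copies of a nondegenerate normal vector $(\mathbf X,\mathbf Y,\mathbf Z)$. Moreover, $q\to\infty$, $\log p=O(\log q)$ and $(q+d_Z)/n\to0$.

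Let $S(X_i)=\{j:X_i\perp\!\!\!\perp Y_j\mid\mathbf Z\}$, and let $T_i$ be its complement in $[q]=\{1,\dots,q\}$. For $j\in T_i$, the *standard* and the *oracle effect size* are the partial correlations
$$\rho^0_{ij}=\rho_{X_iY_j\mid\mathbf Z},\qquad \rho^*_{ij}=\rho_{X_iY_j\mid\mathbf Z,\mathbf Y_{S(X_i)}}.$$
The additional conditioning changes only the variance of $Y_j$. Hence the *gain* is
$$\frac{(\rho^*_{ij})^2}{(\rho^0_{ij})^2}=\frac{\operatorname{Var}(Y_j\mid\mathbf Z)}{\operatorname{Var}(Y_j\mid\mathbf Z,\mathbf Y_{S(X_i)})}.\tag{1}$$
If $\Sigma=\operatorname{Cov}(\mathbf Y\mid\mathbf Z)$ has condition number at most $\kappa$, Kantorovich's inequality bounds the gain by $\Sigma_{jj}(\Sigma^{-1})_{jj}\le G_\kappa:=(\kappa+1)^2/(4\kappa)$. We set $G_\infty=\infty$.

### 2.2 THRESHOLDS

Let $G,\kappa\in[1,\infty]$ and $k\in[q]$. The class $\mathcal A(\rho,G,k,\kappa)$ consists of the normal distributions for which $\Sigma$ has condition number at most $\kappa$ and some pair $(i,j)$ with $j\in T_i$ satisfies
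$$|T_i|\le k,\qquad |\rho^*_{ij}|\ge\rho,\qquad |\rho^0_{ij}|\ge\rho/\sqrt G .$$

**Definition 1.** A sequence $\lambda$ is

- *sufficient* if, for all fixed $\alpha,\varepsilon\in(0,1)$ and $n\rho^2=(1+\varepsilon)\lambda$, some level-$\alpha$ test of $\mathcal H_0$ has power tending to one uniformly over $\mathcal A(\rho,G,k,\kappa)$;
- *necessary* if, for all fixed $\alpha,\varepsilon\in(0,1)$ and $n\rho^2=(1-\varepsilon)\lambda$, every level-$\alpha$ test has worst-case power at most $\alpha+o(1)$ over this class;
- the *threshold* if it is both.

Regressing out an intercept and $\mathbf Z$ leaves, after a rotation, $n-1-d_Z\sim n$ independent centred observations with the conditional covariance. For lower bounds, we may take $\mathbf Z$ independent of everything else. From now on we therefore omit $\mathbf Z$ and assume zero means.

### 2.3 SINGLE TESTS

Let $x_i,y_j\in\mathbb R^n$ be the data columns. For $j\in T\subseteq[q]$, let $u_{j,T}$ be the least squares residual of $y_j$ on $(y_l)_{l\notin T}$, scaled to unit length. Put
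$$V_i(u)=\sqrt n\,\langle x_i,u\rangle/\|x_i\|.$$

**Lemma 1.** The following statements hold uniformly over the distributions concerned.

(a) Under $\mathcal H_0$, given the data of $\mathbf Y$, every unit vector $u$ satisfies $P(|V_i(u)|>y)\le2e^{-y^2/2}$ for $y\ge0$.

(b) If $X_i\perp\!\!\!\perp\mathbf Y_{T^c}$ and $|\rho_{X_iY_j\mid\mathbf Y_{T^c}}|\ge\rho$, then $|V_i(u_{j,T})|\ge(1-o_P(1))\sqrt n\rho-O_P(1)$.

(c) Let $|A|\le1$. Let $R^2$ and $R_A^2$ be the squared multiple correlations of $X_i$ with $\mathbf Y$ and with $\mathbf Y_A$. Let $P'$ be the p-value of the $F$-test of $X_i\perp\!\!\!\perp\mathbf Y_{A^c}\mid\mathbf Y_A$. If $n(R^2-R_A^2)\ge\lambda\ge0$ and $\lambda=O(\sqrt{qL})$, then
$$\sqrt{\log(2/P')}\ge(1-o(1))\frac{\lambda}{2\sqrt q}-O_P(1).$$

Apply (a) and (b) with a Bonferroni correction over the $pq$ pairs. Taking $T=[q]$ shows that $2GL$ is always sufficient. Taking $T=T_i\cup\{j\}$ shows that the oracle approach succeeds at $n\rho^2=(1+\varepsilon)2L$. These are our two benchmarks.

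## 3 LIMITS OF TESTING WITHOUT AN ORACLE

### 3.1 FEW DEPENDENT COMPONENTS

**Proposition 1.** Let $K=\min(\kappa,q)$. Suppose that $k=o(L)$, or that $K\to\infty$ and $k\le LK^{o(1)}$. Then, for every $G$, the threshold is
$$2\min\{GL,\ L+(k-1)\log K\}.$$

Each dependent component beyond the first thus adds $2\log K$ to the oracle's requirement, until the standard approach becomes the better option. Although there are about $q^{k-1}$ candidate conditioning sets per pair, the cost is governed by the condition number when $\kappa<q$.

### 3.2 MORE THAN LOGARITHMICALLY MANY DEPENDENT COMPONENTS

**Proposition 2.** Suppose that $G\le G_\kappa$, $\log G=o(\log q)$ and $k/(GL)\to\infty$. Then the threshold is $2GL$.

The condition $G\le G_\kappa$ loses nothing, since larger gains do not occur. For fixed $\kappa$, we obtain an exact criterion for matching the oracle.

**Corollary 1.** Fix $1<\kappa<\infty$ and $1<G\le G_\kappa$. The oracle's value $2L$ is sufficient if and only if $k=o(L)$. If $k/L\to\infty$, the threshold is the standard approach's value $2GL$.

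### 3.3 ARBITRARY WITHIN-GROUP DEPENDENCE

Let $\lambda_G$ be the positive solution of
$$\frac\lambda G+\frac{\lambda^2}{2q}=2L,\tag{2}$$
and put $\lambda^\circ=\min\{\lambda_G,\ 2\sqrt{q\log p}\}$.

**Proposition 3.** Suppose that $\kappa=\infty$, $p\to\infty$ and $k/\lambda^\circ\to\infty$, which includes $k=q$. Then, for every $G\in[1,\infty]$, the threshold is $\lambda^\circ$.

For $p=q=d$, the threshold is asymptotic to $4G\log d$ whenever $G=o(\sqrt{d/\log d})$. Even polynomially large gains can therefore be lost completely. For $G\ge\sqrt{d/\log d}$, the threshold is $2\sqrt{d\log d}$. It is attained by regressing each $X_i$ on all of $\mathbf Y$, which makes no use of the independencies.

## 4 THEORETICAL JUSTIFICATION

Complete proofs of all statements are in Section B.

### 4.1 SCANNING OVER CONDITIONING SETS

The upper bound in Proposition 1 rests on the fact that many conditioning sets produce almost the same residual. Let $\hat\kappa$ be the condition number of the Gram matrix of $y_1,\dots,y_q$, and put $\hat K=\min(\hat\kappa,q)$.

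**Lemma 2.** For every $j$ and $\delta\in(0,1]$, the set $\mathcal U_j=\{u_{j,T}:j\in T,\ |T|\le k\}$ contains a $\delta$-net of itself with at most $(16\hat K/\delta^2)^{k-1}$ points.

*Proof sketch.* We grow $T$ at random, in the spirit of adaptive sampling [Deshpande et al., 2006]. One such random path passes near any given $u_{j,T}$ with probability at least $(\delta^2/(8\hat\kappa))^{k-1}$. As the path has at most $k$ states, there cannot be many separated residuals.

**Lemma 3.** For $\delta\in(0,1]$, let $\tau>0$ be given by
$$\tau^2=2\log(4pq/\alpha)+2(k-1)\log(16\hat K/\delta^2).$$
The test that rejects when
$$\max_{i,j}\ \max_{u\in\mathcal U_j}|V_i(u)|>(1+2\delta)\tau+7\delta\sqrt k$$
has level $\alpha$ for every $n\ge q$.

### 4.2 HIDING THE GAIN

We now construct the alternatives used in all lower bounds. The parameters are integers $t,s\ge1$ and $m\ge2$, and reals $r\in[0,1)$ and $\sigma>0$.

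A *cell* consists of a set $J$ of $t$ indices and a set $H$ made up of $s$ blocks of $m$ indices each. Let $f=\mathbf 1_J/\sqrt t$ and $h=\mathbf 1_H/\sqrt{sm}$, and set
$$\operatorname{Cov}\begin{pmatrix}\mathbf Y_J\\ \mathbf Y_H\end{pmatrix}=\begin{pmatrix}I& r\,fh^\top\\ r\,hf^\top& hh^\top+\sigma^2(I-hh^\top)\end{pmatrix}.\tag{3}$$
The vector $\mathbf Y$ consists of $N=\lfloor q/(t+sm)\rfloor\ge1$ independent cells, padded with independent standard normal components. All eigenvalues of $\Sigma$ lie in $\{1-r,1,1+r,\sigma^2\}$.

Under the null distribution, $\mathbf X=\boldsymbol\epsilon\sim\mathcal N(0,I_p)$ is independent of $\mathbf Y$. To draw an alternative, choose uniformly an index $i$, a cell, an index $j\in J$, and a set $T'\subset H$ with one index from each block. For some $b>0$, replace $X_i$ by
$$X_i=b\left(Y_j+\frac{\beta}{\sigma^2}\,z^\top\mathbf Y_H\right)+\epsilon_i,\qquad z=\mathbf 1_{T'}-\frac{\mathbf 1_H}m,\qquad\beta=r\sqrt{\frac m{ts}}.\tag{4}$$
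The term involving $z$ cancels every covariance that $Y_j$ would induce between $X_i$ and $\mathbf Y_{H\setminus T'}$. The oracle may therefore condition on these components. Yet $z$ averages to zero over $T'$, which makes this term hard to detect.

**Lemma 4.** Under (4), $T_i=\{j\}\cup T'$ if $r>0$, and $T_i=\{j\}$ if $r=0$. Moreover, $(\rho^0_{ij})^2=b^2/(1+b^2(1+v))$ and the gain of $(i,j)$ is $\Gamma$, where
$$v=\frac{r^2(m-1)}{t\sigma^2},\qquad\Gamma=1+\frac{v\,\sigma^2}{\sigma^2+(m-1)(1-r^2)}.\tag{5}$$

Next, let $a>0$ and $\eta\in(0,1]$. Let $W_1,\dots,W_m$ be independent standard normal variables with average $\bar W$. Define $\mu=a\beta/\sigma$, so that
$$\mu^2=\frac{a^2r^2m}{ts\sigma^2}=\frac{a^2vm}{s(m-1)},\tag{6}$$
and put
$$B_\mu=\frac1m\sum_{l=1}^m e^{\mu(W_l-\bar W)-\mu^2(1-1/m)/2},\qquad D=\frac s\eta\log\mathbb E B_\mu^{1+\eta}.$$

**Lemma 5.** Let $\eta$ be fixed. Suppose that the construction respects the bounds $k$ and $\kappa$, that $a^2(1+v)=o(n)$, and that
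$$\log(pN)-D\to\infty,\qquad\log(pNt)-D-(1+\eta)a^2/2\to\infty.\tag{7}$$
Then $\min(G,\Gamma)\,a^2$ is necessary.

**Lemma 6.** The quantity $D$ satisfies:

(a) $D\le\dfrac{16s}\eta\left(e^{(1+\eta)\mu^2/2}/m\right)^{\eta/(1+\eta)}$;

(b) $D\le s\mu^4/m$ if $\mu\le1$;

(c) $D\le(1+\eta+o(1))\,s\mu^4/(4m)$ if $\mu\to0$ and $\eta$ is fixed.

## 5 DISCUSSION AND OUTLOOK

For fixed condition number and $k=o(L)$, the learning step of Hochsprung et al. [2023] can be replaced by a scan that loses nothing to first order. In the setting of Proposition 2, no learning step improves on standard pairwise testing in the worst case. This is compatible with gains on particular distributions, such as those in their simulations.

We have conditioned only on components of $\mathbf Y$; the other side is symmetric. The lower bounds carry over to every larger class, including classes with non-normal distributions or with an oracle that may use either side.

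We have not determined the threshold for all $(k,\kappa)$. One missing case is $k\asymp L$ with $\kappa$ fixed. Our results also exclude sample sizes comparable to $d_Y$. Finally, the scan evaluates up to $pq^k$ statistics, and we make no claim about faster implementations.

## A BACKGROUND MATERIAL

We use four standard facts.

**(F1)** [Davidson and Szarek, 2001] Let $\Xi$ be an $n\times q$ standard normal matrix with $n\ge q$. With probability at least $1-2e^{-q/2}$, all its singular values lie in $[\sqrt n-2\sqrt q,\sqrt n+2\sqrt q]$.

**(F2)** [Laurent and Massart, 2000] For $y>0$, each of the events $\chi^2_d\ge d+2\sqrt{dy}+2y$ and $\chi_d^2\le d-2\sqrt{dy}$ has probability at most $e^{-y}$.

**(F3)** [von Bahr and Esseen, 1965] Independent centred variables satisfy $\mathbb E|\sum U_l|^{1+\eta}\le2\sum\mathbb E|U_l|^{1+\eta}$ for $\eta\in(0,1]$. We combine this with $\mathbb E|U-1|^{1+\eta}\le4\,\mathbb EU^{1+\eta}$, which follows from Minkowski's inequality when $U\ge0$ and $\mathbb EU=1$.

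**(F4)** [Nelson, 1973] Let $W,W'$ be independent standard normal vectors, and let $(\mathcal T\phi)(w)=\mathbb E\phi((w+W')/\sqrt2)$. Then $\|\mathcal T\phi(W)\|_3\le\|\phi(W)\|_2$.

## B PROOFS

### B.1 PROOF OF LEMMA 1

We scale $X_i$ to unit variance.

(a) The standard normal variable $\langle x_i,u\rangle$ is the product of the independent variables $V_i(u)$ and $\|x_i\|/\sqrt n$. By Jensen's inequality, the even moments of the latter are at least one. Thus the symmetric variable $V_i(u)$ has even moments at most those of a standard normal variable. Chernoff's bound gives the claim.

(b) Let $E$ be the standardized population residual of $Y_j$ on $\mathbf Y_{T^c}$, and let $\rho'$ be the partial correlation. Then $X_i=\rho'E+\sqrt{1-\rho'^2}\,\epsilon$, where $\epsilon$ is standard normal and independent of $(E,\mathbf Y_{T^c})$. The vector $u_{j,T}$ is also the normalized sample residual of $E$ on $\mathbf Y_{T^c}$. Hence
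$$\langle x_i,u_{j,T}\rangle\overset d=\rho'\sqrt{\chi^2_{n-|T^c|}}+\sqrt{1-\rho'^2}\;\mathcal N(0,1).$$
The claim follows from $\|x_i\|^2\sim\chi^2_n$ and $q=o(n)$.

(c) Put $d=q-|A|$ and $\nu=n-q$. Given the data of $\mathbf Y$, the statistic is distributed as $F=(\chi^2_d(\Delta)/d)/(\chi^2_\nu/\nu)$. The noncentrality $\Delta$ is distributed as $\chi^2_{n-|A|}(R^2-R_A^2)/(1-R^2)$. It is at least $\lambda'=(1-n^{-1/4})\lambda$ with probability tending to one.

The statistic increases stochastically with $\Delta$. At $\Delta=\lambda'=o(q)$, it equals $1+\lambda'/d+O_P(q^{-1/2})$. Since $\nu/d\to\infty$, (F2) shows that a central $F$ variable exceeds $1+(2+o(1))\sqrt{y/d}$ with probability at most $2e^{-y}$. This holds uniformly over $0<y\le CL$ for any fixed $C$. Inverting this tail bound, with $C$ large enough that $\lambda^2/(4q)\le CL$, proves the claim. ∎

### B.2 PROOF OF LEMMA 2

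We have $|\mathcal U_j|\le q^{k-1}$, so it suffices to prove the bound with $\hat\kappa$ in place of $\hat K$. Write $u_T=u_{j,T}$.

Let $w_1,\dots,w_q$ be the basis of $\operatorname{span}(y_1,\dots,y_q)$ that is dual to $y_1,\dots,y_q$. Its Gram matrix is the inverse of the original one. After a common rescaling, its eigenvalues lie in $[1/\hat\kappa,1]$.

The residual of $y_j$ on $(y_l)_{l\notin T}$ is the projection of $y_j$ onto $\mathcal W_T=\operatorname{span}(w_l:l\in T)$. It is orthogonal to $w_l$ for $l\in T\setminus\{j\}$ and has positive inner product with $w_j$. Hence $u_T$ is the normalized residual of $w_j$ on $\mathcal W_{T\setminus\{j\}}$.

Let $j\in A\subseteq T$. The vector $u_A$ is a positive multiple of $w_j$ plus an element of $\mathcal W_{T\setminus\{j\}}$. Thus $u_A=c\,u_T+e$ with $0<c\le1$ and $e\in\mathcal W_{T\setminus\{j\}}$, and
$$\|u_A-u_T\|^2=2(1-c)\le2(1-c^2)=2\|e\|^2.$$
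Since $u_A\perp w_l$ for $l\in A\setminus\{j\}$, we obtain
$$\sum_{l\in T\setminus A}\langle u_A,w_l\rangle^2=\sum_{l\in T\setminus\{j\}}\langle e,w_l\rangle^2\ge\frac{\|e\|^2}{\hat\kappa}\ge\frac{\|u_A-u_T\|^2}{2\hat\kappa}.\tag{8}$$
The upper eigenvalue bound gives $\sum_{l\notin A}\langle u_A,w_l\rangle^2\le1$.

Define a Markov chain that starts at $A=\{j\}$. It moves from $A$ to $A\cup\{l\}$, where $l\notin A$, with probability $\langle u_A,w_l\rangle^2$, and it stops with the remaining probability. It also stops when $|A|=k$.

Fix $T\ni j$ with $|T|\le k$. While $A\subseteq T$ and $\|u_A-u_T\|>\delta/2$, inequality (8) shows that the chain adds an element of $T$ with probability at least $\delta^2/(8\hat\kappa)$. At most $k-1$ such steps lead to $A=T$. Therefore $u_A$ visits the closed ball of radius $\delta/2$ around $u_T$ with probability at least $(\delta^2/(8\hat\kappa))^{k-1}$.

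Now take a maximal subset of $\mathcal U_j$ with pairwise distances greater than $\delta$. It is a $\delta$-net, and the corresponding balls are disjoint. The chain visits at most $k$ of them. Taking expectations, the net has at most $k(8\hat\kappa/\delta^2)^{k-1}\le(16\hat\kappa/\delta^2)^{k-1}$ points. ∎

### B.3 PROOF OF LEMMA 3

We condition on the data of $\mathbf Y$ and use chaining. For each $j$ and $\ell\ge0$, take a $\delta2^{-\ell}$-net of $\mathcal U_j$ from Lemma 2. For $\ell\ge1$, link each point of net $\ell$ to a point of net $\ell-1$ within distance $\delta2^{1-\ell}$. As $\mathcal U_j$ is finite, net $\ell$ equals $\mathcal U_j$ for large $\ell$.

Counting all $i$ and $j$, level $\ell$ involves at most $N_\ell=pq(16\hat K4^\ell/\delta^2)^{k-1}$ points or links. Put
$$\tau_\ell^2=2\log(2^{\ell+2}N_\ell/\alpha)\le\tau^2+3k\ell .$$
By Lemma 1(a), outside an event of probability at most $\sum_{\ell\ge0}\alpha2^{-\ell-1}=\alpha$, we have $|V_i(u)|\le\tau$ on level zero and $|V_i(u-u')|\le\delta2^{1-\ell}\tau_\ell$ for all links of level $\ell\ge1$. The maximum is then at most
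$$\tau+\sum_{\ell\ge1}\delta2^{1-\ell}\big(\tau+\ell\sqrt{3k}\big)\le(1+2\delta)\tau+7\delta\sqrt k.\qquad∎$$

### B.4 PROOF OF LEMMA 4

Since $z\perp h$, the variable $z^\top\mathbf Y_H$ is uncorrelated with $\mathbf Y_J$ and has covariance $\sigma^2z$ with $\mathbf Y_H$. Also, $\operatorname{Cov}(\mathbf Y_H,Y_j)=(\beta/m)\mathbf 1_H$. Hence
$$\operatorname{Cov}(\mathbf Y_J,X_i)=b\,e_j,\qquad\operatorname{Cov}(\mathbf Y_H,X_i)=b\beta\,\mathbf 1_{T'},$$
which identifies $T_i$. From $\|z\|^2=s(1-1/m)$ we get $\operatorname{Var}X_i=1+b^2(1+v)$, and thus the formula for $\rho^0_{ij}$.

If $r=0$, the gain is one. Otherwise, let $U$ be the sum of the components in $H\setminus T'$, divided by $\sqrt{s(m-1)}$. Contrasts within $H\setminus T'$ are independent of $(U,\mathbf Y_J)$, as is everything outside the cell. In (1), it therefore suffices to condition on $U$ and $\mathbf Y_{J\setminus\{j\}}$. We have
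$$\omega:=\operatorname{Var}U=1-\frac1m+\frac{\sigma^2}m,\qquad\gamma^2:=\operatorname{Cov}(U,Y_l)^2=\frac{r^2(1-1/m)}t\quad(l\in J).$$
The conditional variance of $Y_j$ is $1-\gamma^2/(\omega-(t-1)\gamma^2)$. Its reciprocal is $1+\gamma^2/(\omega-t\gamma^2)=\Gamma$. ∎

### B.5 PROOF OF LEMMA 5

Put $n'=(\sqrt n+2\sqrt q)^2\sim n$ and $b=a/\sqrt{n'}$. By Lemma 4, $n(\rho^0_{ij})^2\sim a^2$ and $n(\rho^*_{ij})^2\sim\Gamma a^2$. For $n\rho^2=(1-\varepsilon)\min(G,\Gamma)a^2$, all alternatives (4) thus eventually belong to $\mathcal A(\rho,G,k,\kappa)$. It remains to show that the mixture of their sample distributions has total variation distance $o(1)$ from the null.

*Reduction to a normal means model.* We can generate $\mathbf Y$ invertibly from $\xi\sim\mathcal N(0,I_q)$ by setting, in each cell,
$$\mathbf Y_J=\xi_J,\qquad\mathbf Y_H=\sigma(I-hh^\top)\xi_H+h\big(rf^\top\xi_J+\sqrt{1-r^2}\,h^\top\xi_H\big).$$
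Then (4) reads $X_i=\theta^\top\xi+\epsilon_i$, with $\sqrt{n'}\theta=ae_j+\mu z$.

The $n\times q$ data matrix $\Xi$ of $\xi$ has the same law under all hypotheses. By (F1), $\|\Xi\|^2\le n'$ with probability $1-o(1)$. Fix such a $\Xi$. If $W\sim\mathcal N(\sqrt{n'}\theta,I_q)$ and $\zeta\sim\mathcal N(0,I_n)$ are independent, then
$$\Xi W/\sqrt{n'}+(I-\Xi\Xi^\top/n')^{1/2}\zeta\ \sim\ \mathcal N(\Xi\theta,I_n).$$
This randomization does not depend on $\theta$, and applying it to each component of $\mathbf X$ cannot increase total variation. We may therefore suppose that we observe a $p\times q$ standard normal matrix, to whose $i$-th row the alternative adds $ae_j+\mu z$.

*The likelihood ratio.* Index the cells by $c$. The likelihood ratio of the mixture is
$$\mathcal L=\frac1{pNt}\sum_{i,c,j}M_{ic}E_{icj}.$$
Under the null, all $M_{ic}$ and $E_{icj}$ are independent and have mean one. Each $E_{icj}$ is distributed as $e^{aW_1-a^2/2}$. Each $M_{ic}$ is a product of $s$ independent copies of $B_\mu$. Thus
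$$\mathbb EE_{icj}^{1+\eta}=e^{\eta(1+\eta)a^2/2},\qquad\mathbb EM_{ic}^{1+\eta}=e^{\eta D}.$$
Write $\mathcal L-1=\mathcal L_1+\mathcal L_2$, where
$$\mathcal L_1=\frac1{pN}\sum_{i,c}(M_{ic}-1),\qquad\mathcal L_2=\frac1{pNt}\sum_{i,c,j}M_{ic}(E_{icj}-1).$$
Apply (F3) to $\mathcal L_1$, and to $\mathcal L_2$ conditionally on all $M_{ic}$. This gives
$$\mathbb E|\mathcal L_1|^{1+\eta}\le8\left(\frac{e^D}{pN}\right)^\eta,\qquad\mathbb E|\mathcal L_2|^{1+\eta}\le8\left(\frac{e^{D+(1+\eta)a^2/2}}{pNt}\right)^\eta.$$
Both bounds tend to zero by (7). Hence $\mathbb E|\mathcal L-1|\to0$. ∎

### B.6 PROOF OF LEMMA 6

(a) Let $B'=m^{-1}\sum_le^{\mu W_l-\mu^2/2}$. Then $B_\mu$ is the conditional expectation of $B'$ given $(W_l-\bar W)_l$. By Jensen's inequality and (F3),
$$\|B_\mu\|_{1+\eta}\le1+\|B'-1\|_{1+\eta}\le1+8\big(e^{(1+\eta)\mu^2/2}/m\big)^{\eta/(1+\eta)}.$$
Taking logarithms proves (a).

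(b) We have $\mathbb EB_\mu=1$ and
$$\mathbb EB_\mu^2=e^{-\mu^2/m}\Big(1+\frac{e^{\mu^2}-1}m\Big)\le\exp\Big(\frac{e^{\mu^2}-1-\mu^2}m\Big).\tag{9}$$
For $\mu\le1$, the exponent is at most $0.72\mu^4/m\le0.36$, so $\operatorname{Var}B_\mu\le\mu^4/m$. Concavity gives $B_\mu^\eta\le1+\eta(B_\mu-1)$. Hence $\mathbb EB_\mu^{1+\eta}\le1+\eta\operatorname{Var}B_\mu$, which proves (b).

(c) By (9), $\operatorname{Var}B_\mu\le(1+o(1))\mu^4/(2m)$. As functions of $W$, we have $B_\mu-1=\mathcal T(B_{\sqrt2\mu}-1)$. Thus (F4) and (9) give $\mathbb E|B_\mu-1|^3=O((\mu^4/m)^{3/2})$. For a suitable constant $C$ and all $y\ge-1$,
$$(1+y)^{1+\eta}\le1+(1+\eta)y+\tfrac12\eta(1+\eta)y^2+C|y|^3.$$
Insert $y=B_\mu-1$ and take expectations. ∎

### B.7 PROOF OF PROPOSITION 1

Put $\Lambda=L+(k-1)\log K$.

*Sufficiency.* We know that $2GL$ is sufficient. By (F1), $\hat K\le2K$ with probability tending to one, uniformly over the class. Either hypothesis of the proposition gives $k=o(\Lambda)$. For fixed $\delta$, the critical value in Lemma 3 is therefore at most $(1+2\delta+o(1))\sqrt{2\Lambda}$. The scan includes $u_{j,T_i}$. Choosing $(1+2\delta)^2<1+\varepsilon$ and applying Lemma 1(b) shows that $2\Lambda$ is sufficient.

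*Necessity.* Fix $\varepsilon\in(0,1/2)$, and put $\eta=\varepsilon$ and $a^2=2(1-2\varepsilon)L$.

First take $r=0$, $t=s=\sigma=1$ and $m=2$. Then $\Sigma=I$, $|T_i|=1$ and $D=0$, so Lemma 5 applies. As $\varepsilon$ is arbitrary,
$$2L\ \text{ is necessary for all }G,k,\kappa.\tag{10}$$

Let $g=\min(G,\Lambda/L)$. Arguing along subsequences and using (10), we may assume that $g-1$ is bounded away from zero. Under either hypothesis, it follows that $k\ge2$, $K\to\infty$, $k\le LK^{o(1)}$ and $g=K^{o(1)}$. Choose
$$s=k-1,\quad\sigma=1,\quad r=\frac{K-1}{K+1},\quad m=\lfloor K^{1-\varepsilon}\rfloor,\quad t=\Big\lceil\frac m{g-1}\Big\rceil.$$
The condition number is $K$. We have $v\sim g-1$ and $(m-1)(1-r^2)\le4m/K\to0$. Thus $\Gamma\sim g$ by (5), and $a^2(1+v)=q^{o(1)}=o(n)$.

By (6) and $g-1\le s\log K/L$,
$$\mu^2\le a^2(g-1)/s\le2(1-2\varepsilon)\log K.$$
Hence $e^{(1+\eta)\mu^2/2}/m\le2K^{-2\varepsilon^2}$. As $s\le LK^{o(1)}$, Lemma 6(a) gives $D=o(L)$.

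Finally, $t+sm\le q^{1-\varepsilon+o(1)}$. So $N\ge q^{\varepsilon-o(1)}$, and
$$Nt\ge\frac{qt}{2(t+sm)}\ge\frac q{2(1+sg)}=q^{1-o(1)}.$$
Since $L\asymp\log q$, both conditions in (7) hold. Lemma 5 shows that $2(1-2\varepsilon)gL$ is necessary. As $\varepsilon$ is arbitrary, so is $2gL$. ∎

### B.8 PROOF OF PROPOSITION 2 AND COROLLARY 1

For Proposition 2, only necessity remains. Fix $\varepsilon\in(0,1)$ and choose
$$t=\sigma=1,\quad r^2=1-\frac1G,\quad m=\Big\lceil\frac G\varepsilon\Big\rceil,\quad s=\min(k-1,\lfloor GL^2\rfloor),$$
together with $\eta=\varepsilon$ and $a^2=2(1-\varepsilon)L$. The condition number $(1+r)/(1-r)$ is at most $\kappa$ because $G\le G_\kappa$. By (5),
$$\Gamma=\frac m{1+(m-1)/G}\ge\frac G{1+\varepsilon}.$$
We have $mL/s\to0$. Hence $\mu^2\le2Lm/s\to0$, and Lemma 6(b) gives $D\le4L^2m/s=o(L)$. Moreover, $sm=q^{o(1)}$, so $N=q^{1-o(1)}$ and $a^2(1+v)\le a^2m=o(n)$. By Lemma 5, $2GL(1-\varepsilon)/(1+\varepsilon)$ is necessary. Letting $\varepsilon\downarrow0$ proves the proposition.

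For the corollary, Propositions 1 and 2 give everything except the "only if" part. Suppose that $k\ge2cL$ along a subsequence, for some fixed $c>0$. Take $t=\sigma=1$, $m=2$, $s=\lceil cL\rceil$ and a small fixed $r>0$. Put $\eta=r^4$ and $a^2=2(1-r^2/4)L$.

For small $r$, the condition number is at most $\kappa$, the gain is $\Gamma=1/(1-r^2/2)\le G$, and $\mu^2\le4r^2/c\le1$. Lemma 6(b) gives $D\le2a^4r^4/s\le8r^4L/c$. Both expressions in (7) are thus at least
$$\big(r^2/4-(1+8/c)r^4-o(1)\big)L,$$
which tends to infinity if $r$ is small enough. So $2L(1-r^2/4)/(1-r^2/2)$ is necessary along the subsequence. This exceeds $2L$ by a fixed factor, and hence $2L$ is not sufficient. ∎

### B.9 PROOF OF PROPOSITION 3

*Sufficiency of $2\sqrt{q\log p}$.* For each $i$, run the $F$-test of $X_i$ on $\mathbf Y$ at level $\alpha/p$. The effect size $\rho^*_{ij}$ is the correlation of $X_i$ with a linear function of $\mathbf Y$, so $R^2\ge\rho^2$. Lemma 1(c) with $A=\emptyset$ gives
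$$\sqrt{\log(2/P')}\ge(1+\varepsilon-o(1))\sqrt{\log p}-O_P(1).$$
Since $p\to\infty$, the power tends to one.

*Sufficiency of $\lambda_G$.* Let $P_{ij}$ be the p-value of $|V_i(u_{j,[q]})|$, and let $P'_{ij}$ be the p-value in Lemma 1(c) for $A=\{j\}$. We combine them by Fisher's method.

Under $\mathcal H_0$, split $\|x_i\|^2=Q_1+Q_2+Q_3$ along $y_j$, the rest of the span of $y_1,\dots,y_q$, and the orthogonal complement of that span. The three terms are independent chi-square variables with a common scale. The first p-value is a function of $Q_1/(Q_2+Q_3)$, and the second is a function of $Q_2/Q_3$. They are therefore independent and uniform.

Let $y_0\in(0,1)$ solve $y_0(1+\log(1/y_0))=\alpha/(pq)$. Rejecting when $\min_{i,j}P_{ij}P'_{ij}\le y_0$ gives level $\alpha$, and $\log(1/y_0)\sim L$.

Now let $n\rho^2=\lambda=(1+\varepsilon)\lambda_G=O(\sqrt{qL})$, and consider the pair $(i,j)$ from the definition of the class. If $n(\rho^0_{ij})^2\ge3L$, Lemma 1(a) and (b) give $P_{ij}\le y_0$ with probability tending to one. Otherwise, $n(R^2-R_{\{j\}}^2)\ge\max(\lambda-3L,0)$. Lemma 1 and (2) then give
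$$\log\frac1{P_{ij}P'_{ij}}\ge\frac\lambda{2G}+\frac{\lambda^2}{4q}-o_P(L)\ge(1+\varepsilon)L-o_P(L).$$
The power again tends to one.

*Necessity.* Replacing $G$ by $\min(G,q)$ shrinks the class and changes $\lambda^\circ$ by a factor $1+o(1)$. The case $G=1$ follows from (10). We may thus assume $1<G<\infty$.

Fix $\varepsilon\in(0,1)$ and put $\lambda=(1-\varepsilon)\lambda^\circ$, $\eta=\varepsilon$ and $a^2=\lambda/G$. Choose
$$t=\lfloor q/\log q\rfloor,\qquad s=\min(k-1,\lfloor q^{2/3}\rfloor),\qquad m=\lfloor(q-t)/s\rfloor.$$
Then $N=1$ eventually, $m\to\infty$, $sm\sim q$ and $\lambda/s\to0$. Set $\sigma^2=r^2(m-1)/(t(G-1))$, so that $v=G-1$. For each $q$, (5) shows that $\Gamma\to G$ as $r\uparrow1$. We pick $r$ such that $\Gamma\ge(1-1/q)G$.

We have $a^2(1+v)=\lambda=o(n)$. By (6), $\mu^2\le(1+o(1))\lambda/s\to0$. Lemma 6(c) therefore gives
$$D\le(1+\varepsilon+o(1))\frac{\lambda^2}{4q}.$$
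Since $\lambda\le2(1-\varepsilon)\sqrt{q\log p}$, we get $D\le(1-\varepsilon^2+o(1))\log p$. Since $\lambda\le(1-\varepsilon)\lambda_G$, equation (2) gives
$$D+(1+\eta)\frac{a^2}2\le(1+\varepsilon+o(1))\Big(\frac{\lambda^2}{4q}+\frac\lambda{2G}\Big)\le(1-\varepsilon^2+o(1))L.$$
As $p\to\infty$ and $\log(pt)\sim L$, both conditions in (7) hold. By Lemma 5, $\Gamma a^2\sim(1-\varepsilon)\lambda^\circ$ is necessary. As $\varepsilon$ is arbitrary, so is $\lambda^\circ$. ∎
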